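# Inference of Heterogeneous Complier Treatment Effects at Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Summary.** We study a high-dimensional generalized linear model for compliers, identified by a binary instrument with a logistic propensity score. Let $s_1$ and $s_2$ be the sparsities of the propensity and response models, let $s=s_1+s_2$, and suppose there are $p\ge n$ covariates. Qiu, Tao and Zhou (2021) proved asymptotic normality for $s$ below about $n^{1/13}$, assuming that three further matrices are sparse. We construct a debiased estimator that needs no sparse matrix. Its $s$ largest biases have joint Euclidean norm $O(s\log p/n)$, an order that is unavoidable even for one coefficient. Hence, when $s\log^2p+\log^3p=o(n)$, root-$n$ normal inference is valid for all but $O(s^2\log^2p/n)$ coefficients, and the minimax rate for the whole vector is $(s_2\log p/n)^{1/2}+s_1\log p/n$. The matching lower bounds hold for $s\le p^\nu$, $\nu<1/2$. The optimal estimator takes exponential time. A polynomial-time version loses a factor $q^{1/4}$ in bias on a block of $q$ coefficients, and a low-degree lower bound has the same exponent.

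**Keywords:** causal inference; debiasing; high-dimensional data; instrumental variable; minimax rate.

## 1. Introduction

**1.1 Overview.** When a treatment is confounded, a binary instrument identifies its effect on compliers (Imbens and Angrist, 1994; Abadie, 2003). Describing how that effect varies with many covariates calls for inference on many interaction coefficients. Qiu, Tao and Zhou (2021), henceforth QTZ, gave a two-stage debiased lasso for this purpose. Their expansion (Theorem 2) and normal limits (Theorems 3 and 4) assume sparsity of both inverse information matrices and of the matrix linking the stages. The normal limits also need $s_0^{13/2}\log^{5/2}p=o(\sqrt n)$, where $s_0$ is the largest of five sparsity indices.

For one prescribed coefficient, no method can pass the square-root sparsity barrier, even in linear regression (Cai and Guo, 2017). We show that this barrier can affect only a few coefficients at a time, and we determine how many. Write $\ell=\log\max(p,n)$ and suppose $\ell^3=o(n)$. Our contributions, none of which assumes a sparse matrix, are the following.

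(i) The bias in our expansion is $O(s\ell/n)$ in Euclidean norm on every set of $s$ coefficients simultaneously. Coordinatewise bounds give only $s^{3/2}\ell/n$.

(ii) If $s\ell^2=o(n)$, asymptotic normality fails for at most $O(s^2\ell^2/n)=o(s)$ coefficients. It fails for none if $s\ell=o(\sqrt n)$.

(iii) The estimation rate $(s_1s_2\ell/n)^{1/2}$ in QTZ's Theorem 1 improves to $(s_2\ell/n)^{1/2}+s_1\ell/n$. A block of $q$ coefficients has rate $(q/n)^{1/2}+s\ell/n$. We prove lower bounds for (ii) and (iii).

(iv) A polynomial-time estimator has bias $O\{(1+q/\ell)^{1/4}s\ell/n\}+o\{(q/n)^{1/2}\}$ on a block of size $q$. For $q\asymp s$, it gives valid intervals for almost the whole block when $s\ell=o(n^{2/3})$.

**1.2 Related literature.** The closest result is that of Javanmard and Montanari (2013). In exogenous linear regression with $s\ell^2=o(n)$, they showed that all but $o(s)$ coordinates of the debiased lasso have negligible bias. They require an estimate of the precision matrix with rowwise $\ell_1$ error $o(\ell^{-1/2})$, which they obtain from row sparsity $o(\sqrt n/\ell)$. We borrow their use of sparse operator norms but need no such estimate. Javanmard and Montanari (2018) and Bellec and Zhang (2022) pass the square-root barrier with a known or sparse precision matrix. Mitra and Zhang (2016) noted the factor $\sqrt q$ in block inference and removed it under group sparsity.

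Belloni et al. (2017) and Sun and Tan (2022) treat average complier effects. Belloni et al. (2018) and Gold et al. (2020) debias moment estimators under sparsity conditions on inverse matrices. For a scalar average effect under ignorability, Wang and Shah (2020) and Liu et al. (2023) allow one arbitrary nuisance function below the square-root barrier.

Our statistical lower bounds use sparse mixtures, as in Ren et al. (2015) and Cai and Guo (2017). Xie and Huang (2026) give low-degree evidence of a computational barrier for testing one linear functional with a general loading. Our low-degree bound concerns the Euclidean error of a block.

The debiasing matrix is built from Blackwell's (1956) approachability argument with an exponential potential (Cesa-Bianchi and Lugosi, 2006), followed by online-to-batch averaging (Cesa-Bianchi et al., 2004). Related ideas appear in multicalibration (Hébert-Johnson et al., 2018), online decorrelation (Deshpande et al., 2018) and adversarial Riesz estimation (Chernozhukov et al., 2021).

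**1.3 Organization.** Section 2 states the model. Sections 3 and 4 define the initial and debiased estimators. Section 5 contains the theorems and Section 6 their limitations. The proofs are in the Supplementary Material.

## 2. Model and Background

We observe $n$ independent copies of $(Y,D,Z,X)$, with binary treatment $D$, binary instrument $Z$ and $X\in\mathbb R^p$. Here $D=D(Z)$ and $Y=Y(D)$, so the instrument is excluded from the outcome. The complier event is $\mathcal C=\{D(1)>D(0)\}$. Put $W=(D,X^{\rm T},DX^{\rm T})^{\rm T}\in\mathbb R^{p_0}$ and $\Lambda(a)=e^a/(1+e^a)$. The coefficients of $DX$ are called interactions.

### 2.1. Assumptions and Identification

Fix a constant $C_0$ and integers $s_1,s_2\ge1$.

**Assumption 1.** Given $X$, the instrument is independent of $\{Y(0),Y(1),D(0),D(1)\}$. Also $D(1)\ge D(0)$ and $\mathbb P(\mathcal C\mid X)>0$.

**Assumption 2.** $\mathbb P(Z=1\mid X)=\Lambda(X^{\rm T}\gamma_0)$, where $|\gamma_0|_0\le s_1$ and $|X^{\rm T}\gamma_0|\le C_0$ almost surely.

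**Assumption 3.** Given $(X,D)$ and $\mathcal C$, the outcome has density
$$f_\eta(y)=\exp[\{y\eta-b(\eta)\}/\phi+c(y,\phi)],\qquad \eta=W^{\rm T}\theta_0,$$
with $|\theta_0|_0\le s_2$, $|\theta_0|_2\le n$ and $C_0^{-1}\le\phi\le C_0$. Almost surely $\eta$ lies in a known closed interval $\mathcal J$ on which $C_0^{-1}\le\ddot b\le C_0$ and $|b'''|\le C_0$.

**Assumption 4.** The sub-Gaussian norm of $u^{\rm T}X$ is at most $C_0$ for every unit vector $u$. The sub-exponential norm of $\epsilon=Y-\dot b(W^{\rm T}\theta_0)$ is at most $C_0$. Finally, $\lambda_{\min}\{\mathbb E(1_{\mathcal C}WW^{\rm T})\}\ge C_0^{-1}$.

Call this class of laws $\mathcal P(s_1,s_2)$. It includes linear models, with $\mathcal J=\mathbb R$, and logistic and Poisson models, with $\mathcal J$ bounded. The assumptions correspond to the distributional conditions of QTZ. We make explicit two that their proofs use: smoothness of $\ddot b$, and a complier share bounded away from zero. Compliance probabilities and the outcomes of non-compliers are not modelled.

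Let $\chi$ be bounded, have two bounded derivatives, and equal the identity on $[-C_0,C_0]$. Define
$$\kappa(a)=1-D(1-Z)(1+e^{\chi(a)})-(1-D)Z(1+e^{-\chi(a)}).$$
Theorem 3.1 of Abadie (2003) states that, for integrable $g$,
$$\mathbb E\{\kappa(X^{\rm T}\gamma_0)g(Y,D,X)\}=\mathbb E\{1_{\mathcal C}\,g(Y,D,X)\}.\tag{2.1}$$
This identifies $\theta_0$ and the local covariate-specific effect ${\rm LCSTE}(x)=\mathbb E\{Y(1)-Y(0)\mid X=x,\mathcal C\}$.

### 2.2. Connection to Existing Methods

The estimator of QTZ has influence function
$$\varphi=M^{-1}\big[\kappa(X^{\rm T}\gamma_0)\epsilon W-N\mathcal I^{-1}\{Z-\Lambda(X^{\rm T}\gamma_0)\}X\big],\tag{2.2}$$
where
$$M=\mathbb E\{1_{\mathcal C}\ddot b(W^{\rm T}\theta_0)WW^{\rm T}\},\quad N=-\mathbb E\{\dot\kappa(X^{\rm T}\gamma_0)\epsilon WX^{\rm T}\},\quad \mathcal I=\mathbb E\{\dot\Lambda(X^{\rm T}\gamma_0)XX^{\rm T}\}.$$
They estimate $M^{-1}$, $N$ and $\mathcal I^{-1}$, which is why these matrices must be sparse. In exogenous regression, Javanmard and Montanari (2014) avoid such assumptions by conditioning on the design. That argument is unavailable here, because the sample Jacobian depends on $(Y,D,Z)$. We instead learn a matrix that inverts the population Jacobian along sparse directions. It need not be close to the inverse.

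## 3. Estimation Method

Let $|x|_{(k)}$ be the Euclidean norm of the $k$ entries of $x$ largest in magnitude, and let $H_k(x)$ set the other entries to zero. All entries are used if $k$ exceeds the dimension. The spectral norm is $\|\cdot\|$, and $e_j$ is a coordinate vector. Positive constants $c,C$ may change between appearances. "With high probability" means with probability tending to one uniformly over $\mathcal P(s_1,s_2)$.

Split the data into three training folds of size $m\le n/4$ and a fourth fold of size $n_4=n-3m$. Write $\mathbb E_j$ for the average over fold $j$. For all upper bounds we assume
$$s\ell+\ell^3=o(m),\qquad\text{and put } r=(s\ell/m)^{1/2}.\tag{3.1}$$

Let $\mu$ equal $\dot b$ on $\mathcal J$, let $\Lambda_*$ equal $\Lambda$ on $[-C_0,C_0]$, and continue both along their tangents. Their derivatives are Lipschitz and lie in $[c,C]$. Take a small constant $h$, and $\bar s=\lceil C_1s\rceil$ with $C_1$ large. Define $\tilde\gamma$ and then $\tilde\theta$ by $n$ steps, started at zero, of
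$$\begin{aligned}\gamma&\leftarrow H_{\bar s}\big(\gamma+h\,\mathbb E_1[\{Z-\Lambda_*(X^{\rm T}\gamma)\}X]\big),\\ \theta&\leftarrow H_{\bar s}\big(\theta+h\,\mathbb E_2[\kappa(X^{\rm T}\tilde\gamma)\{Y-\mu(W^{\rm T}\theta)\}W]\big).\end{aligned}\tag{3.2}$$
This is iterative hard thresholding (Jain et al., 2014). Write $\vartheta=(\theta^{\rm T},\gamma^{\rm T})^{\rm T}\in\mathbb R^{p_1}$, where $p_1=p_0+p$.

## 4. Inference Method

The target is $\tau_0=L\theta_0$, where $L$ has $q\le p_0$ rows of unit length and $\|L\|\le C_0$. The rows may be dense and may depend on the first two folds. The choice $L=I_{p_0}$ targets every coefficient. Put $\bar L=(L,0)\in\mathbb R^{q\times p_1}$.

Stack the two scores as
$$z(\vartheta)=\begin{pmatrix}\kappa(X^{\rm T}\gamma)\{Y-\mu(W^{\rm T}\theta)\}W\\ \omega\{Z-\Lambda_*(X^{\rm T}\gamma)\}X\end{pmatrix},\qquad J_0=-\mathbb E\nabla z(\vartheta_0)=\begin{pmatrix}M&N\\0&\omega\mathcal I\end{pmatrix}.$$
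We have $M,\mathcal I\succeq cI$ and $\|N\|\le C$. A large constant $\omega$ therefore gives a constant $\lambda>0$ such that
$$y^{\rm T}J_0y\ge2\lambda|y|_2^2\quad\text{for all }y.\tag{4.1}$$

The procedure uses a list of $N_0$ pairs of test vectors $(u_{ta},v_{ta})\in\mathbb R^q\times\mathbb R^{p_1}$ of norm at most one, specified below. Set $\rho=\{\log(nN_0)/m\}^{1/2}$. For observation $t$ of the third fold, let $\bar\epsilon_t$ be $Y_t-\mu(W_t^{\rm T}\tilde\theta)$ clipped to $[-\rho^{-1/2},\rho^{-1/2}]$, and define
$$J_t=\begin{pmatrix}\kappa_t(X_t^{\rm T}\tilde\gamma)\dot\mu(W_t^{\rm T}\tilde\theta)W_tW_t^{\rm T}&-\dot\kappa_t(X_t^{\rm T}\tilde\gamma)\bar\epsilon_tW_tX_t^{\rm T}\\0&\omega\dot\Lambda_*(X_t^{\rm T}\tilde\gamma)X_tX_t^{\rm T}\end{pmatrix}.$$

For a compact singular value decomposition $G=U\Sigma V^{\rm T}$, put ${\rm pol}(G)=UV^{\rm T}$, with ${\rm pol}(0)=0$. Let $A^\circ$ be a pilot matrix computed from the first two folds, with $\|A^\circ\|\le K_0$. The choice $A^\circ=0$ is allowed. Given $K>0$, start from $S_{0a}=0$ and compute, for $t=1,\dots,m$,
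$$\begin{aligned}G_t&=\sum_a e^{\rho S_{t-1,a}}u_{ta}v_{ta}^{\rm T},& A_t&=A^\circ+K\,{\rm pol}(G_t),\\ \Delta_t&=\bar L-A_tJ_t,& S_{ta}&=S_{t-1,a}+u_{ta}^{\rm T}\Delta_tv_{ta}.\end{aligned}\tag{4.2}$$
The polar factor corrects all rows together while keeping $\|A_t\|$ bounded. This is what removes the factor $\sqrt q$.

Each list contains the $q$ pairs $(e_j,\bar L^{\rm T}e_j)$, together with the following.

* **List I.** Put $k=q$ if $q\le s\ell$, and $k=s$ otherwise. Use all pairs from $\mathcal U\times\mathcal V$. Here $\mathcal U\subset\mathbb R^q$ is the union of minimal $1/2$-nets of the unit spheres on all supports of size $k$. The set $\mathcal V\subset\mathbb R^{p_1}$ is defined likewise with supports of size $\min(3\bar s,p_1)$.
* **List II.** Use $(\pm e_j,e_l)$ for $j\le q$ and $l\le p_1$.
* **List III.** Put $\Gamma_t=\sum_{i\le t}\Delta_i$ and $B_n=K_3\{m(q+\ell)\}^{1/2}$. At time $t$ use
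$$\big(\pm\Gamma_{t-1}e_j/\max\{B_n,|\Gamma_{t-1}e_j|_2\},\ e_l\big),\qquad j,l\le p_1.$$

List I has at most $e^{Cs\ell}$ pairs, so $\rho\le Cr$. Lists II and III have $O(p^2)$ pairs and $\rho\asymp(\ell/m)^{1/2}$, and they give polynomial-time procedures.

For Lists I and II, run (4.2) with $K=2^{-j}K_1$ for $0\le j\le\lceil\log_2n\rceil$. Keep the smallest $K$ satisfying
$$\max_{t,a}S_{ta}\le K_2m\rho,\tag{4.3}$$
or $K_1$ if there is none. For List III take $K=K_1$. The constants $K_1,K_2,K_3$ are chosen sufficiently large, in that order. The debiased estimator is
$$\hat\tau=L\tilde\theta+\hat A\,\mathbb E_4z(\tilde\vartheta),\qquad \hat A=\frac1m\sum_{t=1}^mA_t.\tag{4.4}$$
Let $\hat\sigma_j^2$ be the sample variance of $e_j^{\rm T}\hat Az(\tilde\vartheta)$ in the fourth fold. The 95% interval for $\tau_{0,j}$ is $\hat\tau_j\pm1.96\,\hat\sigma_j/\sqrt{n_4}$.

## 5. Asymptotic Results

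Assumptions 1–4 and (3.1) are in force for Lemma 1, Theorems 1–3 and Corollary 1.

**Lemma 1.** With high probability, $|\tilde\vartheta-\vartheta_0|_2\le Cr$.

The main theorem is the following expansion. Put $\Psi(\vartheta)=\mathbb Ez(\vartheta)$.

**Theorem 1.** We have
$$\hat\tau-\tau_0=\hat A\{\mathbb E_4z(\tilde\vartheta)-\Psi(\tilde\vartheta)\}+R,\tag{5.1}$$
where $R$ depends only on the training folds. There is a training event $\mathcal E$ of high probability on which $\|\hat A\|\le C$, every coordinate of $\hat Az(\tilde\vartheta)$ has conditional variance in $[c,C]$, and
$$\begin{aligned}|R|_{(k)}&\le Cs\ell/m&&\text{for List I},\\ |R|_\infty&\le Cs\ell/m&&\text{for List II},\\ |R|_2&\le C(1+q/\ell)^{1/4}s\ell/m+C(rq/m)^{1/2}&&\text{for List III}.\end{aligned}$$

Given the training folds, the first term of (5.1) is an average of independent centred vectors. To state the resulting normal approximation, define
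$$d_j=\sup_x\big|\mathbb P\{\sqrt{n_4}(\hat\tau_j-\tau_{0,j})/\hat\sigma_j\le x\}-\Phi(x)\big|,\qquad\mathcal B_\varepsilon=\{j:d_j>\varepsilon\}.$$

**Theorem 2.** Take $m=\lfloor n/4\rfloor$ and fix $\varepsilon>0$. Uniformly over $\mathcal P(s_1,s_2)$, we have $\max_j\mathbb P(\hat\sigma_j>C)\to0$, and the following hold.

(i) With List I, if $s\ell^2=o(n)$, then for all large $n$,
$$|\mathcal B_\varepsilon|\le C\varepsilon^{-2}s^2\ell^2/n.$$

(ii) With List I or II, if $s\ell=o(\sqrt n)$, then $\max_jd_j\to0$.

(iii) With List III, if $(1+q/\ell)^{1/4}s\ell=o(\sqrt{nq})$, then $|\mathcal B_\varepsilon|=o(q)$.

The count in (i) is $o(s)$ even when $L=I_{p_0}$. Thus, if $|\theta_0|_0\asymp s$, the intervals are asymptotically valid for almost all of the nonzero coefficients, whatever their sizes and positions.

Part (ii) also covers covariate-specific effects. For $x$ in the support of $X$, put $w_d=(d,x^{\rm T},dx^{\rm T})^{\rm T}$ and $w=\dot\mu(w_1^{\rm T}\tilde\theta)w_1-\dot\mu(w_0^{\rm T}\tilde\theta)w_0$. The first entry of $w$ is at least $c$. If $|x|_2\le C$, Lemma 1 gives
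$${\rm LCSTE}(x)=\mu(w_1^{\rm T}\tilde\theta)-\mu(w_0^{\rm T}\tilde\theta)+w^{\rm T}(\theta_0-\tilde\theta)+O_p(r^2),$$
so $L=w^{\rm T}/|w|_2$ yields a valid interval. In the linear model the remainder vanishes and $x$ is unrestricted.

The variance of QTZ is recovered whenever the relevant row of the inverse Jacobian can be estimated consistently, at any rate.

**Corollary 1.** Let $L=w^{\rm T}$ for a deterministic unit vector $w$, and use List II with $\sqrt n\,s\ell=o(m)$ and $m=o(n)$. If $\|A^\circ-\bar LJ_0^{-1}\|=o_p(1)$, then, with $\varphi$ as in (2.2),
$$\sqrt n(\hat\tau-\tau_0)=n^{-1/2}\sum_{i=1}^nw^{\rm T}\varphi_i+o_p(1).$$

**Theorem 3.** Use List I and $m=\lfloor n/4\rfloor$. If $q\le s\ell$, then $|\hat\tau-\tau_0|_2=O_p\{(q/n)^{1/2}+s\ell/n\}$. If $L=I_{p_0}$, then with high probability
$$|H_{s_2}(\hat\tau)-\theta_0|_2\le C\{(s_2\ell/n)^{1/2}+s_1\ell/n\}.$$

For the lower bounds, fix any exponential family for which $0$ is interior to $\mathcal J$, and take $C_0$ sufficiently large.

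**Theorem 4.** Suppose $p\ge n$, $s_2\ge2$, $s\ell^2=o(n)$ and $s\le p^\nu$ for a fixed $\nu<1/2$. The following hold for large $n$.

(i) Let $\mathcal G$ index $q\le s_2/2$ interactions. For every estimator $\check\theta$, each of the inequalities
$$|\check\theta_{\mathcal G}-\theta_{0,\mathcal G}|_2\ge c\{(q/n)^{1/2}+s\ell/n\},\qquad|\check\theta-\theta_0|_2\ge c\{(s_2\ell/n)^{1/2}+s_1\ell/n\}$$
has probability at least $1/3$ under some law in $\mathcal P(s_1,s_2)$.

(ii) For every $C'$ there is $c'>0$ with the following property. For any intervals ${\rm CI}_j$, there is a law in the class under which at least $\frac14\lfloor\min(s_2/2,\,c's^2\ell^2/n)\rfloor$ indices satisfy
$$\mathbb P\big(\theta_{0,j}\in{\rm CI}_j,\ |{\rm CI}_j|\le C'/\sqrt n\big)\le0.8.$$

(iii) Suppose $s\ell/\sqrt n$ is bounded away from zero. Then no studentized estimator of an interaction, with standard error at most $C'/\sqrt n$ with high probability, converges to $N(0,1)$ uniformly over the class.

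The cap by $s_2$ in (ii) is unavoidable, since the degenerate intervals $\{0\}$ miss at most $s_2$ coefficients. Below that cap, the count in Theorem 2(i) has the optimal order. Theorems 3 and 4 also show that the propensity score affects the minimax rate for $\theta_0$ exactly when $s_1\gg(ns_2/\ell)^{1/2}$.

The last result concerns the exponent $1/4$ for List III. Say that a statistic has *degree at most $k_0$* if it is a sum of square-integrable terms, each involving at most $k_0$ of the covariates outside $\mathcal G$. The terms may depend arbitrarily on the rest of the data. Every polynomial of degree $k_0$ qualifies.

**Theorem 5.** Consider the Gaussian linear model with unknown $\phi$, under the conditions of Theorem 4. Suppose $k_0\ell\le q\le s_2/4$ and $s_2(q\ell/k_0)^{1/2}\le n$. There are a law $Q$ in the class with $\theta_0=0$, and a prior on laws in the class with
$$|\theta_{0,\mathcal G}|_2\ge c\{q/(k_0\ell)\}^{1/4}s_2\ell/n,$$
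for which the following holds. If $\bar P$ is the resulting mixture law of the sample, then, uniformly over statistics $f$ of degree at most $k_0$ under $Q$,
$$|\mathbb E_{\bar P}f-\mathbb E_Qf|\le o(1)\,{\rm Var}_Q(f)^{1/2}.$$

## 6. Discussion

The exceptional set in Theorem 2(i) depends on the unknown law. By Theorem 4, no method can guarantee that a prescribed interaction avoids it. Without a consistent pilot, our variances have the optimal order but are not claimed to be efficient. The tuning uses $C_0$ and upper bounds on the sparsities, and we have not studied finite-sample performance.

List I requires exponential time. Theorem 5 is evidence, in the low-degree framework of Hopkins (2018), that polynomial-time methods cannot match it. It is not a hardness proof for all algorithms.

# Supplementary Material

We use three elementary facts.

*Martingale bound.* Let $\rho\to0$, and let $\xi_t$ be adapted to a filtration $\mathcal F_t$. Suppose $|\xi_t|\le\alpha_t\zeta_t$, where both factors have bounded conditional sub-exponential norms and $0\le\alpha_t\le2\rho^{-1/2}$. The Cauchy–Schwarz inequality gives $\mathbb E(\xi_t^2e^{\rho|\xi_t|}\mid\mathcal F_{t-1})\le C$. Since $e^x\le1+x+x^2e^{|x|}$,
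$$\mathbb E(e^{\rho\xi_t}\mid\mathcal F_{t-1})\le1+\rho\,\mathbb E(\xi_t\mid\mathcal F_{t-1})+C\rho^2.\tag{S.1}$$
Applying this to $\pm\xi_t$, iterating and using Markov's inequality gives
$$\mathbb P\Big[\Big|\sum_{t\le m}\{\xi_t-\mathbb E(\xi_t\mid\mathcal F_{t-1})\}\Big|>(C+x)m\rho\Big]\le2e^{-xm\rho^2}.\tag{S.2}$$

*Maximal bound.* Let $\xi_1,\dots,\xi_{m'}$ be i.i.d. vectors of dimension at most $p_1$, with $m'\ge m$. Suppose $|\xi_{ij}|\le\alpha_i\zeta_{ij}$, where both factors have bounded sub-exponential norms. Then with high probability
$$\Big|\frac1{m'}\sum_i\xi_i-\mathbb E\xi_1\Big|_\infty\le C(\ell/m')^{1/2}.\tag{S.3}$$
To see this, apply (S.2) and a union bound to $\xi_{ij}1\{\alpha_i\le\rho^{-1/2}\}$ with $\rho=(\ell/m')^{1/2}$. Truncation changes each mean by at most $\rho\,\mathbb E\alpha_i^3\zeta_{ij}\le C\rho$. It affects some observation with probability at most $2m'\exp\{-c(m'/\ell)^{1/4}\}\to0$.

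*Thresholding bound* (cf. Jain et al., 2014). If $|\beta|_0\le s'\le k'$, then
$$|H_{k'}(y)-\beta|_2\le(1+\sqrt{s'/k'})\,|y-\beta|_{(k'+s')}.\tag{S.4}$$
Indeed, let $T$ be the union of the retained indices and the support of $\beta$. If $y_T=H_{k'}(y)$ the claim is immediate. Otherwise $|T|=k'+j$ with $1\le j\le s'$. Then $|H_{k'}(y)-y_T|_2^2$ is the sum of the $j$ smallest squares in $y_T$, while $|y_T-\beta|_2^2$ is at least the sum of the $k'+j-s'$ smallest. The ratio is at most $j/(k'+j-s')\le s'/k'$, and the triangle inequality gives (S.4).

## S1. Proof of Theorem 1

Condition on the first two folds, on the event of Lemma 1. Then $x=\tilde\vartheta-\vartheta_0$ is fixed and $3\bar s$-sparse, with $|x|_2\le Cr$ and $|x|_1\le C\sqrt s\,r$. The residual $\tilde\epsilon=Y-\mu(W^{\rm T}\tilde\theta)$ has bounded sub-exponential norm.

**Part (i): linearization.** Put $J(\vartheta)=-\nabla\Psi(\vartheta)$ and $\bar J=\mathbb EJ_t$ for $t\ge1$. The functions $\kappa,\dot\kappa,\dot\mu,\dot\Lambda_*$ are bounded and Lipschitz. Hölder's inequality, applied to each bilinear form, gives
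$$\|J(\vartheta)-J_0\|\le C|\vartheta-\vartheta_0|_2.$$
Clipping changes the mean Jacobian in spectral norm by at most $C\rho\sup\mathbb E(|\tilde\epsilon|^3|u^{\rm T}W||v^{\rm T}X|)\le C\rho$, where the supremum is over unit vectors. Hence, by (4.1),
$$\|\bar J-J_0\|\le Cr,\qquad y^{\rm T}\bar Jy\ge\lambda|y|_2^2\quad\text{for all }y.\tag{S.5}$$

Equation (5.1) holds with $R=\bar Lx+\hat A\Psi(\tilde\vartheta)$. By (2.1), $\Psi(\vartheta_0)=0$, so $\Psi(\tilde\vartheta)=-\int_0^1J(\vartheta_0+tx)x\,dt$. Since $\|\hat A\|\le K_0+K_1$,
$$|R-(\bar L-\hat A\bar J)x|_2\le Cr^2.\tag{S.6}$$

**Part (ii): balance.**

**Lemma 2.** For any of the lists and any fixed $K$ with $\|\bar L-A^\circ\bar J\|/\lambda\le K\le K_1$, inequality (4.3) holds with probability at least $1-1/n$. The constant $K_2$ does not depend on $K_3$.

*Proof.* The test vectors and $A_t$ are determined before observation $t$. Write $G_t=\sum_i\varsigma_ig_ih_i^{\rm T}$ for the singular value decomposition. In the trace inner product, (S.5) gives
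$$\langle G_t,{\rm pol}(G_t)\bar J\rangle=\sum_i\varsigma_ih_i^{\rm T}\bar Jh_i\ge\lambda\sum_i\varsigma_i.$$
Also $\langle G_t,\bar L-A^\circ\bar J\rangle\le\|\bar L-A^\circ\bar J\|\sum_i\varsigma_i$. Therefore $\langle G_t,\bar L-A_t\bar J\rangle\le0$.

Because $\|A_t\|\le C$, we have $|u_{ta}^{\rm T}\Delta_tv_{ta}|\le(1+|\bar\epsilon_t|)\zeta_{ta}$. Here $\zeta_{ta}$ is a constant plus three absolute products of two conditionally sub-Gaussian variables. Thus (S.1) applies, and $\Pi_t=\sum_ae^{\rho S_{ta}}$ satisfies
$$\mathbb E(\Pi_t\mid\mathcal F_{t-1})\le(1+C\rho^2)\Pi_{t-1}+\rho\langle G_t,\bar L-A_t\bar J\rangle\le e^{C\rho^2}\Pi_{t-1}.$$
Now $\Pi_0=N_0$ and $e^{m\rho^2}=nN_0$. By Markov's inequality and a union bound over $t$, (4.3) fails with probability at most $mN_0(nN_0)^{C-K_2}$. This is at most $1/n$ for $K_2\ge C+2$. □

For $K_1$ large, the lemma applies to $K=K_1$. The selected run therefore satisfies (4.3) with high probability. Next,
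$$m(\bar L-\hat A\bar J)=\sum_t\Delta_t+\sum_tA_t(J_t-\bar J).\tag{S.7}$$
Apply (S.2) to the last sum, with a union bound over the grid of $K$ and the listed pairs that do not vary with $t$. With high probability, every such pair satisfies
$$u^{\rm T}(\bar L-\hat A\bar J)v\le C\rho.\tag{S.8}$$

**Part (iii): Lists I and II.** The spectral norm of a matrix is at most four times the maximum of its bilinear form over two $1/2$-nets. Applying this to submatrices, (S.8) gives, for List I,
$$|(\bar L-\hat A\bar J)x|_{(k)}\le C\rho|x|_2\le Cr^2.$$
For List II it gives $|(\bar L-\hat A\bar J)x|_\infty\le C(\ell/m)^{1/2}|x|_1\le Cr^2$. Combine these bounds with (S.6).

**Part (iv): List III.** We first show that, with high probability,
$$\max_j\sum_t|\Delta_te_j|_2^2\le Cmq,\tag{S.9}$$
where $C$ does not depend on $K_3$. Put $U_t=(W_t^{\rm T},X_t^{\rm T})^{\rm T}$. Each column $J_te_j$ equals $U_{tj}y_{t1}$ or $U_{tj}y_{t2}$, according to its block. The vectors $y_{t1},y_{t2}$ do not depend on $j$, and their unit projections have bounded moments of each fixed order.

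Let $\zeta_t=(|A_ty_{t1}|_2^2+|A_ty_{t2}|_2^2)/q$. Minkowski's inequality gives $\mathbb E(\zeta_t^4\mid\mathcal F_{t-1})\le C$, and
$$|\Delta_te_j|_2^2\le C+q(\zeta_t^2+U_{tj}^4).$$
Chebyshev's inequality for martingales gives $\sum_t\zeta_t^2\le Cm$ with high probability. All the $U_{tj}^4$ are at most $C\ell^2$ with high probability. Bernstein's inequality for the truncated variables then gives $\max_j\sum_tU_{tj}^4\le Cm$, outside a further event of probability $p_1e^{-cm/\ell^2}\to0$. This proves (S.9).

Put $Q_t=\sum_{i\le t}\Gamma_{i-1}^{\rm T}\Delta_i$. For every $y$,
$$|\Gamma_ty|_2^2=\sum_{i\le t}|\Delta_iy|_2^2+2y^{\rm T}Q_ty.\tag{S.10}$$
Suppose $|\Gamma_ie_j|_2\le B_n$ for all $j$ and all $i<t$. Then the numbers $\pm(Q_t)_{jl}/B_n$ are among the $S_{ta}$, so (4.3) gives $\max_{j,l}|(Q_t)_{jl}|\le CB_n\sqrt{m\ell}$. By (S.9) and (S.10),
$$|\Gamma_te_j|_2^2\le Cmq+CB_n\sqrt{m\ell}\le B_n^2$$
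for $K_3$ large. By induction, the bound on $Q_t$ holds up to $t=m$.

Both $\sum_t|\Delta_tx|_2^2$ and $|\sum_tA_t(J_t-\bar J)x|_2^2$ have expectation at most $Cmqr^2$. They are therefore at most $mqr$ with probability at least $1-Cr$. Equations (S.7) and (S.10) now give
$$|(\bar L-\hat A\bar J)x|_2^2\le\frac{Cqr}m+\frac{CB_n\sqrt{m\ell}}{m^2}|x|_1^2\le\frac{Cqr}m+C(1+q/\ell)^{1/2}r^4.$$
With (S.6), this is the stated bound.

**Part (v): variances.** On $\mathcal C$ we have $\kappa=1$ and $D=Z$, and $\epsilon$ has conditional mean zero and variance at least $c$. Hence, for $y=(y_1^{\rm T},y_2^{\rm T})^{\rm T}$,
$${\rm Var}\{y^{\rm T}z(\vartheta_0)\}\ge\mathbb E[1_{\mathcal C}\{y^{\rm T}z(\vartheta_0)\}^2]\ge c\,\mathbb E[1_{\mathcal C}\{(y_1^{\rm T}W)^2+(y_2^{\rm T}X)^2\}]\ge c|y|_2^2.$$
Hölder's inequality gives
$$\mathbb E[y^{\rm T}\{z(\tilde\vartheta)-z(\vartheta_0)\}]^2\le Cr^2|y|_2^2.\tag{S.11}$$
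So the covariance matrix of $z(\tilde\vartheta)$ has eigenvalues in $[c,C]$. Finally, (S.8) for the pair $(e_j,\bar L^{\rm T}e_j)$ gives $e_j^{\rm T}\hat A\bar J\bar L^{\rm T}e_j\ge1-C\rho$. Every row of $\hat A$ thus has norm in $[c,C]$. □

## S2. Proof of Theorem 2 and Corollary 1

Condition on training data in $\mathcal E$. The variable $e_j^{\rm T}\hat Az(\tilde\vartheta)$ has variance $\sigma_j^2\in[c,C]$ and bounded fourth moment. Chebyshev's inequality gives
$$\mathbb P(|\hat\sigma_j/\sigma_j-1|>n^{-1/3})\le Cn^{-1/3},$$
which proves the claim about $\hat\sigma_j$. By this bound and the Berry–Esseen theorem, the conditional Kolmogorov distance is at most $C(\sqrt n|R_j|+n^{-1/3})$. Consequently, uniformly in $j$,
$$d_j\le C\sqrt n\,\mathbb E(|R_j|1_{\mathcal E})+o(1).$$
Part (ii) follows from Theorem 1.

For $\mathcal G\subset\mathcal B_\varepsilon$, sum the last display over $\mathcal G$ and use $|R_{\mathcal G}|_1\le|\mathcal G|^{1/2}|R_{\mathcal G}|_2$. For large $n$,
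$$|\mathcal G|\le C\varepsilon^{-2}n\sup_{\mathcal E}|R_{\mathcal G}|_2^2.$$
Taking $\mathcal G=\mathcal B_\varepsilon$ proves (iii), and also (i) when $k=q$. When $k=s$, every subset of $\mathcal B_\varepsilon$ of size at most $s$ has size at most $C\varepsilon^{-2}s^2\ell^2/n<s$. Thus $|\mathcal B_\varepsilon|<s$, and (i) follows.

For Corollary 1, (S.5) gives $\|\bar L-A^\circ\bar J\|=o_p(1)$. The smallest grid value that satisfies the hypothesis of Lemma 2 is determined by the first two folds and is $o_p(1)$. By that lemma, the selected $K$ is also $o_p(1)$. Hence $\|\hat A-\bar LJ_0^{-1}\|=o_p(1)$.

By (S.11), the conditional variance of $\hat Az(\tilde\vartheta)-\bar LJ_0^{-1}z(\vartheta_0)$ is $o_p(1)$. Block inversion gives $\bar LJ_0^{-1}z(\vartheta_0)=w^{\rm T}\varphi$, and Theorem 1 gives $\sqrt nR=o_p(1)$. Finally, $\sqrt n$ times the difference between the fourth-fold and full-sample averages of $w^{\rm T}\varphi$ has variance $O(m/n)$. □

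## S3. Proof of Theorem 3

On $\mathcal E$, the first term of (5.1) has conditional mean squared norm at most $Cq/n$. If $q\le s\ell$, then $k=q$ and the first claim follows.

For $L=I_{p_0}$, (S.3) bounds the maximum norm of that term by $C(\ell/n)^{1/2}$. Also $|R|_{(2s_2)}\le\sqrt2|R|_{(k)}$. By (S.4),
$$|H_{s_2}(\hat\tau)-\theta_0|_2\le2|\hat\tau-\theta_0|_{(2s_2)}\le C\{(s_2\ell/n)^{1/2}+s\ell/n\}.$$
The term $s_2\ell/n$ is absorbed by its square root. □

## S4. Proof of Theorem 4

Identify $\mathcal G$ with the corresponding covariates. Let $X'$ collect the other $p'=p-q\ge p/2$ covariates, and put $O=(X_{\mathcal G},Z,D,Y)$. Let $u=q^{-1/2}(1,\dots,1)^{\rm T}$. Take $X_{\mathcal G}$ to be a Rademacher vector multiplied by an orthogonal matrix whose first column is $u$. Then $T=u^{\rm T}X_{\mathcal G}=\pm1$.

Put
$$t=\max(s_1,\lfloor s_2/2\rfloor)\ge s/4,\qquad a^2=c_1t\ell/n,$$
with $c_1$ small. For a set $S$ of $t$ coordinates of $X'$, write $U=t^{-1/2}\sum_{j\in S}X'_j$. Independent uniform sets $S,S'$ satisfy
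$$\mathbb E\binom{|S\cap S'|}{i}\le\binom ti(t/p')^i\le(2p^{2\nu-1})^i.\tag{S.12}$$

**Lemma 3.** Under $Q$, let $X'\sim N(0,I)$ be independent of $O$. Suppose $P_S$ has the same $O$-marginal as $Q$ and has density $\varrho_S=\varrho(O,U)$ with $\mathbb E_Q(\varrho_S-1)^2\le Ca^2$. For $c_1$ small, the total variation distance between $Q^n$ and the average of $P_S^n$ over $S$ tends to zero.

*Proof.* Given $O$, $\varrho_S$ is a symmetric function of $t$ i.i.d. variables and has mean one. Let $v_i$ be the variance of a term of order $i$ in its Hoeffding decomposition. If $|S\cap S'|=j$, then
$$\mathbb E_Q(\varrho_S\varrho_{S'}\mid O)-1=\sum_{i\ge1}\binom jiv_i\le\frac jt\sum_{i\ge1}\binom tiv_i=\frac jt{\rm Var}_Q(\varrho_S\mid O).$$
So one plus the chi-squared divergence of the mixture from $Q^n$ is at most
$$\mathbb E(1+Ca^2|S\cap S'|/t)^n\le\mathbb E\,p^{Cc_1|S\cap S'|}\le\sum_{i\ge0}(2p^{2\nu+Cc_1-1})^i\to1.$$
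The last inequality uses the binomial theorem and (S.12). □

Fix $c_0>0$ with $[-3c_0,3c_0]$ interior to $\mathcal J$, and write $[y]$ for $y$ clipped to $[-c_0,c_0]$. We construct two indistinguishable priors, one with $\theta_{0,\mathcal G}=0$ and one with $\theta_{0,\mathcal G}=a^2u$.

**Case 1: $t=s_1$.** Let $X'$ be standard Gaussian and independent of $X_{\mathcal G}$. Independently of $(X,Z)$, each unit is a complier or an always-taker with probability $1/2$. Put $g_0=(f_{c_0}+f_{-c_0})/2$.

Under $Q$, the instrument is a fair coin. Complier outcomes have density $f_0$, and always-taker outcomes have density $g_0$.

Under $P_S$, the propensity score is $\Lambda([aU])=(1+e)/2$. Here $e$ is odd in $U$, has the sign of $U$, and satisfies $\bar e=\mathbb E|e|\asymp a$. Untreated compliers have density $f_0$, treated compliers have density $f_{a^2T}$, and always-takers have density
$$g=g_0+\tfrac12(f_0-f_{a^2T})\{1+{\rm sign}(U)/\bar e\}.$$
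For $|\eta|\le c_0/2$,
$$|\partial_\eta f_\eta(y)|\le C(1+|y|)e^{c_0|y|/(2\phi)}f_0(y)\le Cg_0(y).$$
Thus $|g/g_0-1|\le Ca$, and $g$ is a density.

Given $X$, the joint densities in the cells $(Z,D)=(0,0),(0,1),(1,1)$ are
$$\tfrac14(1-e)f_0,\qquad\tfrac14(1-e)g,\qquad\tfrac14(1+e)(g+f_{a^2T}).$$
Since $\mathbb E[(1\pm e)\{1+{\rm sign}(U)/\bar e\}]=1\pm1$, their averages over $U$ are $f_0/4$, $g_0/4$ and $(g_0+f_0)/4$. These are the densities under $Q$. Also $|\varrho_S-1|\le Ca(1+|U|)$, so Lemma 3 applies.

**Case 2: $t=\lfloor s_2/2\rfloor$.** Everyone is a complier, and $D=Z$ is a fair coin. For $i\in\{0,1\}$, define $P_{S,i}$ as follows. Given $X_{\mathcal G}$, the vector $X'$ is Gaussian with identity covariance, mean $-iaT/\sqrt t$ on $S$ and mean zero elsewhere. The outcome has density $f_\eta$ with $\eta=D[a(U+iaT)]$. Apart from clipping, this model has at most $t+q\le s_2$ nonzero coefficients, and $\theta_{0,\mathcal G}=ia^2u$.

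For both values of $i$, the variable $U+iaT$ is standard Gaussian and independent of $X_{\mathcal G}$. Hence $O$ has the same law for $i=0$ and $i=1$. Its outcome density is $\bar f_D=\mathbb E_\xi f_{D[a\xi]}$, where $\xi\sim N(0,1)$. Let $Q$ combine this law with an independent standard Gaussian $X'$. Then
$$\varrho_S=e^{-iaTU-ia^2/2}f_\eta(Y)/\bar f_D(Y).$$
For $|\eta|,|\eta'|\le c_0$,
$$\int f_\eta^2/f_{\eta'}=\exp[\{b(2\eta-\eta')-2b(\eta)+b(\eta')\}/\phi]\le1+C(\eta^2+\eta'^2).$$
Jensen's inequality, applied to $1/\bar f_D$, now gives
$$\mathbb E_Q\varrho_S^2\le\mathbb E_Q\big[e^{-2iaTU-ia^2}\{1+Ca^2(1+U^2)\}\big]\le1+Ca^2.$$
By Lemma 3, both mixtures are within $o(1)$ of the same $Q^n$.

**Membership in the class.** In each law, the clipped quantity is a centred Gaussian linear function of $X$ with variance $O(s\ell/n)=o(1/\log n)$. Condition $X$ on the event that clipping is inactive. This event has probability $1-o(1/n)$, so the law of the sample changes by $o(1)$ in total variation. Assumptions 1–3 then hold exactly.

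The tail conditions of Assumption 4 are preserved. The second moment matrix of $(1,X^{\rm T})^{\rm T}$ is $I+o(1)$ in spectral norm, and $\mathbb P(\mathcal C,D=d\mid X)\ge c$ for $d=0,1$. These two facts give the eigenvalue condition.

We have therefore obtained two priors on $\mathcal P(s_1,s_2)$ whose mixtures are $o(1)$ apart in total variation. Under them, $\theta_{0,\mathcal G}$ equals $0$ and $a^2u$ respectively, with $a^2\asymp s\ell/n$.

**Proof of (i).** The two priors force an error of at least $a^2/2$ with probability $1/2-o(1)$, on $\mathcal G$ and hence for the whole vector.

For the square-root terms, take only compliers, a fair instrument, $X\sim N(0,I)$ and $\eta=D[X^{\rm T}\delta]$. The Kullback–Leibler divergence between two such samples is at most $Cn|\delta-\delta'|_2^2$. A ball of radius $r_1$ in $\mathbb R^q$ contains $8^q$ points separated by $r_1/8$. By the Varshamov–Gilbert bound, the $s_2$-sparse vectors of norm at most $r_2$ contain $e^{cs_2\ell}$ points separated by $cr_2$.

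Take $r_1=c(q/n)^{1/2}$ and $r_2=c(s_2\ell/n)^{1/2}$ with $c$ small. Fano's inequality gives testing error at least $1/2$ in each family. Clipping is removed as above. Taking the larger of the two lower bounds in each case proves (i).

**Proof of (ii).** Take $q=\lfloor\min(s_2/2,c's^2\ell^2/n)\rfloor$. There is nothing to prove if $q=0$. For $c'$ small, $a^2/\sqrt q>C'/\sqrt n$, so no interval of the permitted length contains both candidate values of a coefficient in $\mathcal G$. For each $j\in\mathcal G$, the probabilities in (ii) under the two mixtures thus sum to at most $1+o(1)$. Some law in one of the priors has average probability at most $0.6$ over $\mathcal G$. At least $q/4$ of these probabilities are then at most $0.8$.

**Proof of (iii).** Take $q=1$, so that $a^2\ge c/\sqrt n$. Under uniform normality, $\mathbb P(\check\theta_j\le0)$ would tend to $1/2$ under the first mixture. Under the second it would be at most $\Phi(-c/C')+o(1)$. This contradicts the total variation bound. □

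## S5. Proof of Theorem 5

Keep the notation $O,X',S,U$. Now put
$$t=\lfloor s_2/4\rfloor,\qquad a^2=c_1t\ell/n,\qquad a_1^2=c_1(t/n)(q\ell/k_0)^{1/2},$$
so that $a^2\le a_1^2\le c_1$. Everyone is a complier. Let the fair coin $D=Z$, $X_{\mathcal G}\sim N(0,I_q)$ and $V\sim N(0,1)$ be independent, and set $Y(1)=-Y(0)=V$. Under $Q$, the vector $X'$ is an independent standard Gaussian.

For the prior, draw $S$ uniformly and draw $u$ uniformly from $\{\pm q^{-1/2}\}^q$. Add $y/\sqrt t$ to each coordinate of $X'$ in $S$, where $y=aV-a_1u^{\rm T}X_{\mathcal G}$. Then
$$V\mid X\sim N\Big(\frac{a(U+a_1u^{\rm T}X_{\mathcal G})}{1+a^2},\ \frac1{1+a^2}\Big).$$
This is a Gaussian linear model with a well-conditioned design and $2(t+q)\le s_2$ nonzero coefficients. Its interactions on $\mathcal G$ have norm $2aa_1/(1+a^2)$, which has the stated order.

Let $\mathbf y$ and $\mathbf X'_j$ be the sample vectors of $y$ and $X'_j$. Given $u$, $S$ and $O_1,\dots,O_n$, the likelihood ratio is $\prod_{j\in S}\varrho_j$, where
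$$\varrho_j=\exp\{\mathbf y^{\rm T}\mathbf X'_j/\sqrt t-|\mathbf y|_2^2/(2t)\}.$$
Under $Q$ these factors are conditionally independent with mean one. So, for $f$ of degree at most $k_0$,
$$\mathbb E_{\bar P}f-\mathbb E_Qf=\mathbb E_Q(f\Upsilon),\qquad\Upsilon=\mathbb E_{u,S}\sum_{B\subset S,\ 1\le|B|\le k_0}\ \prod_{j\in B}(\varrho_j-1).$$
The next calculation shows that all these products are square-integrable. Since $\mathbb E_Q\Upsilon=0$, it suffices to prove $\mathbb E_Q\Upsilon^2\to0$.

Let $(u',S')$ be an independent copy of $(u,S)$, and define $\mathbf y'$ from $u'$. Orthogonality and (S.12) give
$$\mathbb E_Q\Upsilon^2=\sum_{i=1}^{k_0}\mathbb E\binom{|S\cap S'|}i\,\mathbb E(e^{\mathbf y^{\rm T}\mathbf y'/t}-1)^i\le\sum_{i=1}^{k_0}(2p^{2\nu-1})^i\big(1+\mathbb Ee^{i\mathbf y^{\rm T}\mathbf y'/t}\big).$$
Given $(u,u')$, the $n$ summands of $\mathbf y^{\rm T}\mathbf y'$ are i.i.d., with mean $a^2+a_1^2u^{\rm T}u'$ and sub-exponential norm at most $Ca_1^2$. Moreover, $ia_1^2/t\le c_1q/n\le c_1$ and $\mathbb Ee^{xu^{\rm T}u'}\le e^{x^2/(2q)}$. Therefore, for $i\le k_0$,
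$$\log\mathbb Ee^{i\mathbf y^{\rm T}\mathbf y'/t}\le\frac{ina^2}t+\frac{i^2n^2a_1^4}{2qt^2}+\frac{Ci^2na_1^4}{t^2}\le Cc_1i\ell.$$
It follows that $\mathbb E_Q\Upsilon^2\le2\sum_{i\ge1}(2p^{2\nu+Cc_1-1})^i\to0$ for $c_1$ small. □

## S6. Proof of Lemma 1

Both iterations in (3.2) have the form
$$\beta\leftarrow H_{\bar s}\big(\beta+h\,\hat{\mathbb E}[w\{V-g(U^{\rm T}\beta)\}U]\big),$$
where $\hat{\mathbb E}$ averages $m$ observations. The weight $w$ is bounded, $U$ is sub-Gaussian, $c\le\dot g\le C$, and $V-g(U^{\rm T}\beta_0)$ is sub-exponential. We show that the final error is at most $Cr$ whenever
$$cI\preceq\mathbb E\{w\dot g(U^{\rm T}\beta)UU^{\rm T}\}\preceq CI\ \text{ for all }\beta,\qquad|\mathbb E[w\{V-g(U^{\rm T}\beta_0)\}U]|_2\le Cr.\tag{S.13}$$

In the first stage $w=1$, and (S.13) follows from Assumptions 2 and 4. These also give $|\gamma_0|_2\le C$. In the second stage, condition on a first fold with $|\tilde\gamma-\gamma_0|_2\le Cr$. By (2.1), (S.13) holds for $w=\kappa(X^{\rm T}\gamma_0)$, with second expectation zero. By Hölder's inequality, replacing $\gamma_0$ by $\tilde\gamma$ changes each expectation by at most $Cr$ in norm. So (S.13) holds in both stages.

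Put $k'=\bar s+s$ and $\zeta=\hat{\mathbb E}[w\{V-g(U^{\rm T}\beta_0)\}U]$. By (S.3) and (S.13), $|\zeta|_{(k')}\le Cr$ with high probability. Define
$$\hat F(x)=\hat{\mathbb E}[w\{g(U^{\rm T}\beta_0+U^{\rm T}x)-g(U^{\rm T}\beta_0)\}U],\qquad F=\mathbb E\hat F.$$
For a unit vector $v$ and $x\ne0$, the summands of $v^{\rm T}\hat F(x)/|x|_2$ have bounded sub-exponential norm.

Let $x$ range over a $(pn)^{-2}$-net of the $k'$-sparse vectors of norm at most $n$. Let $v$ range over $1/2$-nets of the $k'$-sparse unit spheres. There are at most $e^{Cs\ell}$ pairs, so (S.2) with $\rho=r$ controls them all. With high probability, $\hat F$ is Lipschitz with constant $C\hat{\mathbb E}|U|_2^2\le Cpn$, while $F$ is $C$-Lipschitz. Hence
$$|\hat F(x)-F(x)|_{(k')}\le Cr(|x|_2+1)\quad\text{whenever }|x|_0\le k',\ |x|_2\le n.$$

For $h$ small, (S.13) gives $|x-hF(x)|_2\le(1-hc)|x|_2$. Let $x^t$ be the error after $t$ steps. Before thresholding, the next error is $x^t-h\hat F(x^t)+h\zeta$. If $|x^t|_2\le n$, (S.4) yields
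$$|x^{t+1}|_2\le(1+\sqrt{s/\bar s})\{(1-hc+Cr)|x^t|_2+Cr\}\le(1-hc/2)|x^t|_2+Cr$$
for $C_1$ and $n$ large. By induction, $|x^t|_2\le n$ at every step. Thus $|x^n|_2\le n(1-hc/2)^n+Cr\le Cr$. □
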